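# Jamming-Resistant Spectrum Access from Correlations That Yield No Secret Key: A Zero–One Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Frequency hopping resists jamming when the sender and the receiver share a secret key. We determine which weaker resources can replace the key. In each timeslot the sender, the receiver and a computationally unbounded jammer obtain one sample $(X,Y,Z)$ of a fixed finite source. The jammer blocks a fixed fraction of the spectrum and hears every transmission afterwards. It cannot react within a timeslot, forge packets, or tell which channel is being sensed. Let $m$ be the number of channels per radio. We prove a zero–one law for the throughput exponent as $m\to\infty$. If the intrinsic information $I(X;Y\downarrow Z)$ is zero, uncoordinated frequency hopping is optimal and the normalized throughput is $\Theta(1/m)$. If it is positive, the normalized throughput is $m^{-o(1)}$, provided that a packet holds $m^{1+o(1)}$ bits and the sender can sense one channel per timeslot. No source exceeds $O(1/\log m)$. The lower bound holds even for sources from which no secret key can be distilled. For such classical sources, protocols that ignore the jammer's actions do no better than uncoordinated hopping. Our protocol instead forces the jammer either to let packets through or to disclose its side information. The law extends to quantum side information, and consequently every entangled state gives throughput $m^{-o(1)}$ against a jammer holding its purification.

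**Index Terms**—Anti-jamming, multi-radio multi-channel, intrinsic information, bound information.

## 1 Introduction

Classical frequency hopping derives its hopping sequence from a pre-shared secret. Uncoordinated frequency hopping (UFH) [2] needs no secret, but its throughput falls in inverse proportion to the number of channels. Wang, Ren, Ning and Hu [1] proposed to close this gap by learning. Their sender and receiver run bandit algorithms and are meant to converge through probabilistically shared information that the jammer lacks. The regret bounds of [1] compare each party with its best fixed reply to the other party's realized choices. They leave the underlying question open: *what information must the two parties share, and can learning make use of information that is weaker than a key?*

We model shared information by the source model of Maurer [3] and of Ahlswede and Csiszár [4]. The known way to use a source is to distill a key and hop with it, which requires a positive secret-key rate. A weaker property is positive *intrinsic information* [5]: the adversary cannot process its data so as to make the two parties conditionally independent. Gisin and Wolf [6] conjectured that some sources have this property and yet have key rate zero. Pauwels, Gisin and Renner [7] recently proved that such *bound information* exists. Entangled states with zero distillable key exist as well [8], [9].

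Earlier uses of correlation against an adversary do not cover these resources. Any dependent source helps on an arbitrarily varying channel [10], but there the jammer knows nothing about the samples. In the repeated games of [11], [12], the team members observe a common history, so whatever the adversary misses is already a common secret. Gossner and Hörner [13] characterize the signal structures under which the minmax payoff is the correct punishment level in every game. Their work is the closest to our upper bound, whereas our lower bound concerns one fixed family of games and an unbounded gain. In the computational setting, nontrivial two-party correlation of output bits implies infinitely-often key agreement [14]. In [15] the adversary's actions are learned in order to adapt a wiretap code. Every entangled state can improve the teleportation power of some other state [16], but that requires the second resource.

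In this paper we show that intrinsic information, and not the key rate, decides whether jamming can be resisted. The main contributions are:

- We give an upper bound for all protocols. It shows that UFH is exactly optimal when the intrinsic information is zero, and that no fixed source gives normalized throughput above $O(1/\log m)$ (Theorem 1).
- We show that, for a classical source of key rate zero, a protocol that ignores the jammer's actions cannot beat UFH (Theorem 2).
- Our main result is a learning protocol for *every* source of positive intrinsic information. In the model of Section 2 its normalized throughput is $\exp(-O((\log m)^{2/3}\log\log m))$ (Theorem 3). With wideband sensing this improves to $\exp(-O((\log\log m)^3))$ (Theorem 4).
- We conclude that every source of bound information, and every entangled state, improves on UFH by a factor $m^{1-o(1)}$ (Section 6). To our knowledge, no task was known in which every such source gives an unbounded gain on its own.

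The construction borrows Maurer's repetition code [3], Yao's hybrid argument and next-bit prediction [17], and the Aumann–Maschler bound on the variation of a martingale [18]. The new step is to execute the hybrid argument over the air, with the jammer as the oracle, on samples that the sender has not yet read.

## 2 Models and Assumptions

### 2.1 System Model and Assumptions

There are $n$ channels and time is slotted. The sender has $k_s$ radios and the receiver has $k_r$. Put $k=\min\{k_s,k_r\}$ and $K=\max\{k_s,k_r\}$, and let $n=mK$. The *normalized* throughput is the throughput divided by $k$.

In each timeslot a source emits an independent copy of $(X,Y,Z)$. The sender gets $X\in\mathcal X$, the receiver gets $Y\in\mathcal Y$, and the jammer gets $Z$. The sets $\mathcal X,\mathcal Y$ are finite, and $Z$ is a finite random variable or a finite-dimensional quantum system. Apart from these samples, the parties have only private coins.

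A *reading* of $Z$ is a finite random variable $W$ obtained from $Z$ by a channel or, in the quantum case, by a measurement. The intrinsic information, in nats, is

$$I_\downarrow=\inf_W I(X;Y\mid W).$$

In timeslot $t$ the receiver listens on a set $B_t$ of at most $k_r$ channels. The sender either transmits on a set $A_t$ of at most $k_s$ channels, or stays silent and senses one channel. Sensing reports whether that channel is jammed, and errs independently with a known probability $\tau<1/2$. A packet may hold $m^{1+o(1)}$ bits.

Our protocol uses nothing else, and its receiver never transmits. For the upper bounds we also grant the parties packets of any finite length, free two-way public discussion, and exact knowledge of all past jamming.

### 2.2 Threat Model and Assumptions

Fix $\rho\in(0,1)$ and assume $m\ge1/\rho$. In each timeslot the jammer blocks a set $J_t$ of at most $k_j=\lfloor\rho n\rfloor$ channels, chosen before it sees $A_t$. The packets on $(A_t\cap B_t)\setminus J_t$ are delivered. After the timeslot the jammer learns $A_t$ and the contents of all packets, delivered or not. It knows the protocol, has unlimited computing power, and may process all its copies of $Z$ jointly. It cannot forge packets. Listening and sensing are passive, so it does not observe them.

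The *throughput* of a protocol is

$$\liminf_{T\to\infty}\ \frac1T\ \inf_{\text{jammer}}\mathbb E[\text{data packets delivered in }T\text{ timeslots}],$$

and $\mathrm{Th}$ is its supremum over protocols. Asymptotic notation refers to $m\to\infty$. Constants may depend on the source, $\rho$ and $\tau$.

## 3 Vulnerability Analysis of Protocols without a Secret Key

Let $\nu=\min\{n,2k_j\}$, so that $\nu\ge K$. UFH on $\nu$ fixed channels guarantees the throughput

$$V_0=\frac{k_sk_r(\nu-k_j)}{\nu^2}=\Theta(k/m).$$

For $v\in[0,\infty)^n$, let $\mathrm{tail}(v)$ be the sum of all but the $k_j$ largest entries.

**Lemma 1:** $\mathrm{tail}(v)\le\frac{V_0}{k_sk_r}\sum_{a,a'}\min\{v_a,v_{a'}\}$.

*Proof:* Let $N(z)$ count the entries larger than $z$. Then $\mathrm{tail}(v)=\int_0^\infty(N(z)-k_j)_+\,dz$, and the double sum equals $\int_0^\infty N(z)^2dz$. On $1\le N\le n$, the ratio $(N-k_j)/N^2$ is largest at $N=\nu$. □

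### 3.1 Arbitrary Protocols

**Theorem 1:** For every $\lambda>0$,

$$\mathrm{Th}\le\frac{kI_\downarrow+(e^\lambda-1)V_0}{\lambda}.$$

Hence $\mathrm{Th}=V_0$ if $I_\downarrow=0$, and $\mathrm{Th}=O(k/\ln m)$ for every source.

*Proof:* Fix a horizon $T$ and a reading $W$, which the jammer applies to each sample. Let $U_s$ consist of $X^T$ and the sender's coins, and $U_r$ of $Y^T$ and the receiver's coins. Let $H_t$ consist of $W^T$ and all messages, transmissions and jammed sets preceding the moves of timeslot $t$.

Put $p_a=\mathbb P[a\in A_t\mid H_t]$ and $p'_a=\mathbb P[a\in B_t\mid H_t]$. These do not depend on future samples. The jammer blocks the $k_j$ channels with the largest $p_ap'_a$.

Each public item is determined by the public past together with only one of $U_s,U_r$. If $M$ is determined by $U_s$ and the past $H$, then

$$I(U_s;U_r\mid H)=I(M;U_r\mid H)+I(U_s;U_r\mid H,M),$$

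and symmetrically for $U_r$. Since $B_t$ is a function of $(U_r,H_t)$, summing gives

$$\sum_t I(A_t;B_t\mid H_t)\le I(U_s;U_r\mid W^T)=T\,I(X;Y\mid W).\tag{1}$$

Condition on a value of $H_t$, and let $f=|(A_t\cap B_t)\setminus J_t|/k\in[0,1]$. We have $\min\{p_ap'_a,p_{a'}p'_{a'}\}\le(p_ap'_{a'}+p_{a'}p'_a)/2$. Lemma 1 therefore shows that $f$ has mean at most $V_0/k$ under the product of the marginals of $A_t$ and $B_t$. The Donsker–Varadhan inequality and $e^{\lambda f}\le1+(e^\lambda-1)f$ give

$$\lambda\,\mathbb Ef\le I(A_t;B_t)+(e^\lambda-1)V_0/k.$$

Average over $H_t$ and $t$, apply (1), and take the infimum over $W$. The last two claims follow from $\lambda\to0$ and from $\lambda=\ln(k/V_0)$. □

### 3.2 Protocols That Ignore the Jammer

Call a protocol *blind* if its channel choices and messages depend only on the samples, the private coins and earlier public messages. It uses neither sensing results nor the fate of its packets. Distilling a key by public discussion and then hopping is blind.

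**Theorem 2:** If $Z$ is classical and the secret-key rate is zero, every blind protocol has throughput at most $V_0$.

*Proof:* Fix a timeslot $t$. Let $H$ consist of the copies of $Z$ and all earlier messages and transmissions. Let $A'$ equal each element of $A_t$ with probability $1/k_s$, and a blank symbol otherwise. Define $B'$ from $B_t$ in the same way. Put $P(a,a')=\mathbb P[A'=a,B'=a']$ and $v_a(\omega)=\mathbb P[A'=B'=a,\,H=\omega]$. We claim that for $a\ne a'$,

$$\eta:=2\sum_\omega\min\{v_a(\omega),v_{a'}(\omega)\}\ \le\ \epsilon:=P(a,a')+P(a',a).\tag{2}$$

This is a form of the known advantage-distillation criterion [3], [19]. Suppose $\eta>\epsilon$. Since the protocol is blind, the parties can generate $N$ independent copies of $(A',B')$ by public discussion. They continue only if all values lie in $\{a,a'\}$, and they regard the values as bits. The sender draws a uniform bit $C$ and announces her string plus $(C,\dots,C)$. The receiver accepts if adding his string gives a constant string, and takes that constant as his guess.

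Let $p$ be the acceptance probability. A wrong guess is accepted with probability $\epsilon^N$. Each copy has an event of probability $\eta$ on which the two bits agree and are uniform given $H$. So on an event of probability $\eta^N$, the receiver accepts and $C$ is uniform given the adversary's view.

Given acceptance, the adversary's uncertainty about $C$ is thus at least $\eta^N/p$ bits. The receiver's is at most $O(N)\epsilon^N/p$, by Fano's inequality. The key rate is positive whenever the first uncertainty exceeds the second [3], [4]. This happens for large $N$, a contradiction that proves (2).

By (2), $\sum_\omega\sum_{a,a'}\min\{v_a(\omega),v_{a'}(\omega)\}\le\sum_{a,a'}P(a,a')\le1$. A jammer that blocks the largest entries of $v(H)$ leaves at most $k_sk_r\sum_\omega\mathrm{tail}(v(\omega))\le V_0$ expected packets, by Lemma 1. It can do so in every timeslot, because the protocol does not react. □

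## 4 Jamming-Resistant Spectrum Access from Intrinsic Information

### 4.1 Scheme Overview

The sender maintains a pool of unread samples. She uses small groups of them to convey a random string $C$ to the receiver, and $C$ determines a short hopping pattern. The jammer may well recover $C$ from its side information. To stop the packets, however, it must jam the pattern, and the sender can sense that.

In half of the sessions the sender transmits nothing and replaces part of her message by noise. She then uses sensing to predict one bit of $C$. If the jammer usually blocks the pattern, this prediction reveals something about two samples *that the sender has not read*. She uses it to split the pool in two, and continues with one half of the split.

Two facts complete the argument. The splitting uses only the jammer's knowledge of the surviving samples, so it cannot destroy their correlation when $I_\downarrow>0$. Also, the composition of the pool is a bounded martingale, so the splits cannot keep changing it. At some stage the jammer must therefore let packets through.

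### 4.2 Problem Formulation

Divide the spectrum into $m$ *bands* of $K$ channels. A party *uses* a band by placing its radios on a uniformly random subset of it. Let $j(a)\in[0,1]$ be the jammed fraction of band $a$, so the average of $j$ is at most $\rho$. If both parties use band $a$, then $k(1-j(a))$ packets are delivered in expectation. The sender *probes* a band by sensing a random channel in it.

Let $D=|\mathcal X||\mathcal Y|$. For a distribution $Q$ on $\mathcal X\times\mathcal Y$ define

$$\mathrm{cov}_Q(x,y)=Q(x,y)-Q_X(x)Q_Y(y),\qquad \Gamma(Q)=\max_{x,y}\mathrm{cov}_Q(x,y).$$

Then $0\le\Gamma\le1/4$, and $\Gamma$ is $\frac32$-Lipschitz in $\|\cdot\|_1$. It vanishes exactly on product distributions.

Assume $I_\downarrow>0$. On the compact set of $Q$ with mutual information at least $I_\downarrow/2$, the function $\Gamma$ has a positive minimum. For every reading $W$, the law $P_{XY|W}$ lies in this set with probability at least $I_\downarrow/(2\ln|\mathcal X|)$. So there is a constant $\kappa>0$ with

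$$\mathbb E\,\Gamma(P_{XY|W})\ge\kappa\quad\text{for every reading }W.\tag{3}$$

We take $m$ sufficiently large and use the following parameters:

$$\delta=\tfrac{1-\rho}{4},\qquad \ell=\lceil2\log_2m\rceil,\qquad b=\ell^{2/3}\ln\ell,\qquad\theta=e^{-b},$$

$$r=\Big\lceil\tfrac{b+1}{(1-2\tau)^2\delta^2}\Big\rceil,\qquad q=\lceil\theta^{-1}\ln(2\ell)\rceil,\qquad S=\ell q^2r^2,$$

$$L=\lceil2\kappa^{-2}\ln(16\ell)\rceil,\qquad G=2\ell L+1,\qquad\gamma=\tfrac{b}{8\ell L},$$

$$R=\big\lceil\tfrac D\kappa\big(1+\tfrac4{\gamma^2}\big)\big\rceil,\qquad N_d=2mG^{R-d}\quad(0\le d\le R).$$

In particular $b\ge16$, $\theta\ge2/(\delta^2m)$, $S\ge\ell/\delta^2$ and $G^2\le m/4$.

### 4.3 Our Construction

A *session* lasts $S$ timeslots. Public tables $h_1,\dots,h_S:\{\pm1\}^\ell\to[m]$ assign a hopping pattern to each string. If $j_1,\dots,j_S$ are the jammed fractions during a session, let

$$F(u)=\frac1S\sum_{s=1}^Sj_s(h_s(u))$$

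be the jammed share of the pattern of $u$. We choose the tables by the usual random-coding argument for list recovery.

**Lemma 2:** There are tables such that, for all $j_1,\dots,j_S$ of average at most $\rho$, at most $m/\delta^2$ strings satisfy $F(u)\ge1-3\delta$.

*Proof:* Choose all entries independently and uniformly, and let $\Delta=\lceil m/\delta^2\rceil$. Fix a set $\mathcal U$ of $\Delta$ strings and $\{0,1\}$-valued functions $j_s$ with arbitrary averages $\bar j_s$. By Hoeffding's inequality,

$$\frac1{\Delta S}\sum_{u\in\mathcal U}\sum_s\big(j_s(h_s(u))-\bar j_s\big)<\delta\tag{4}$$

fails with probability at most $e^{-2\delta^2\Delta S}$. There are at most $2^{\ell\Delta+mS}\le2^{2\delta^2\Delta S}$ choices, so some tables satisfy (4) for all of them. By linearity, (4) extends to $[0,1]$-valued functions. Hence $F$ has average less than $\rho+\delta=1-3\delta$ on every set of $\Delta$ strings. □

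During a silent session the sender can run the following procedure.

**Predict$(i,c_1,\dots,c_{i-1})$.** Draw $q$ independent uniform strings with prefix $c_1,\dots,c_{i-1}$. For each string draw $r$ independent uniform timeslots of the session. If two of the $qr$ timeslots coincide, output $1$. Otherwise, in each timeslot $s$ drawn for a string $u$, probe band $h_s(u)$. Accept $u$ if at least a fraction $\tau+(1-2\tau)(1-2\delta)$ of its probes report jamming. If this test fails, accept $u$ anyway with probability $\theta$. Output the $i$-th coordinate of the first accepted string, or $1$ if there is none.

The protocol runs in rounds of $SN_0$ timeslots. Each round uses $N_0$ samples collected during the previous round, and the first round only collects samples.

---

**Algorithm 1** One round of the protocol.

**Initialization:** The pool $\mathcal P_0$ consists of the indices of $N_0$ fresh samples.

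**For** stage $d=0,\dots,R-1$:

1. The sender draws $(x,y)\in\mathcal X\times\mathcal Y$ uniformly. She arranges $\mathcal P_d$ uniformly at random into $N_{d+1}$ sessions. Each session gets one *spare* index and ordered pairs $(\alpha_{ip},\beta_{ip})$ for $i\in[\ell]$, $p\in[L]$. Write
$$\xi_{ip}=\mathbf 1[X_{\alpha_{ip}}=x]-\mathbf 1[X_{\beta_{ip}}=x],\qquad\zeta_{ip}=\mathbf 1[Y_{\alpha_{ip}}=y]-\mathbf 1[Y_{\beta_{ip}}=y].$$
2. Independently for each session, she draws a uniform $C\in\{\pm1\}^\ell$. A fair coin makes the session *live* or a *test*. For a test she draws $(i^*,p^*)$ uniformly and declares the positions $(i^*,p)$ with $p\ge p^*$ to be *dummy*. All these choices are private.
3. At a dummy position she draws a uniform sign $\sigma_{ip}$ without reading the samples. At every other position she draws a sign $\sigma_{ip}$ with mean $\xi_{ip}$. She sets $M_{ip}=C_i\sigma_{ip}$.
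4. For $\lceil m/\delta\rceil$ timeslots, both parties use independent uniform bands. The sender repeats one control packet containing $(x,y)$, the arrangement, and all the signs $M_{ip}$.
5. The sessions are run in turn. If the receiver has the control packet, he computes $\tilde C_i=\mathrm{sign}\sum_pM_{ip}\zeta_{ip}$ and uses band $h_s(\tilde C)$ in timeslot $s$. In a live session the sender picks one uniform timeslot $s$, transmits data in it using band $h_s(C)$, and is otherwise silent. In a test she is silent and computes $\hat C_{i^*}=\text{Predict}(i^*,C_1,\dots,C_{i^*-1})$.
6. In a test, the *winner* is $\alpha_{i^*p^*}$ if $\hat C_{i^*}M_{i^*p^*}=1$ and $\beta_{i^*p^*}$ otherwise. The other index of that pair is the *loser*. In a live session the spare index is both winner and loser.
7. One fresh fair coin decides whether $\mathcal P_{d+1}$ is the set of all winners or the set of all losers.

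**End**

---

Since $\lceil m/\delta\rceil\le SN_{d+1}$, the stages take at most $2S\sum_{d\ge1}N_d\le SN_0$ timeslots. The rest of the round is idle. Note that the sender has not read any sample in $\mathcal P_d$ when stage $d$ begins.

### 4.4 Theoretical Analysis

It suffices to analyze one round. Everything outside that round uses independent samples and coins, and can be treated as part of the jammer.

**Lemma 3:** Fix the jamming in a session and a string $c\in\{\pm1\}^\ell$. Let $\hat c_i$ be the output of Predict$(i,c_1,\dots,c_{i-1})$. Then

$$\sum_{i=1}^\ell c_i\,\mathbb E\hat c_i\ \ge\ b\cdot\mathbf 1[F(c)\ge1-\delta]-4.$$

*Proof:* Consider an ideal procedure that draws strings until one is accepted and may probe a timeslot repeatedly. It can be coupled to differ from Predict with probability at most $(1-\theta)^q+(qr)^2/(2S)\le1/\ell$. This changes the sum by at most $2$.

In the ideal procedure, each probe for $u$ independently reports jamming with probability $\tau+(1-2\tau)F(u)$. Let $\psi(u)\ge\theta$ be the acceptance probability. We have $e^{-2r(1-2\tau)^2\delta^2}\le\theta/2$. So Hoeffding's inequality gives $\psi(u)\ge1/2$ if $F(u)\ge1-\delta$, and $\psi(u)\le3\theta/2$ if $F(u)<1-3\delta$.

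Let $\psi_i$ be the average of $\psi$ over the strings with prefix $c_1,\dots,c_i$. By Lemma 2,

$$\psi_0\le\tfrac32\theta+\frac{m}{\delta^22^\ell}\le2\theta.$$

The first accepted string has law proportional to $\psi$ among the strings with prefix $c_1,\dots,c_{i-1}$. Thus $\mathbb P[\hat c_i=c_i]=\psi_i/(2\psi_{i-1})$, and

$$c_i\,\mathbb E\hat c_i=\frac{\psi_i}{\psi_{i-1}}-1\ge\ln\frac{\psi_i}{\psi_{i-1}}.$$

The sum is therefore at least $\ln(\psi(c)/2\theta)$. This is always at least $-\ln2$, and it is at least $b-\ln4$ if $F(c)\ge1-\delta$. □

Let $Q_d$ be the empirical distribution of the pairs $(X_t,Y_t)$ with $t\in\mathcal P_d$. Given all sample values $(X_t,Y_t)$, even a quantum jammer is just a randomized rule that maps past observations to jammed sets. Let $\mathcal F_d$ consist of all these values, the coins of that rule, and the history before stage $d$.

**Lemma 4:** Whatever the jammer does, each index of $\mathcal P_d$ enters $\mathcal P_{d+1}$ with probability exactly $1/G$ given $\mathcal F_d$. Hence $(Q_d)$ is a martingale.

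*Proof:* An index is the spare of a live session with probability $1/(2G)$, and then it survives. It lies in the pair $(i^*,p^*)$ of a test with probability $1/G$. It then survives with probability $1/2$, because the coin in step 7 is fresh. Finally, $N_{d+1}=N_d/G$. □

The next lemma is the only place where the jammer's ignorance is used.

**Lemma 5:** For every $d$, $\ \mathbb E\,\Gamma(Q_d)\ge\kappa-5\sqrt{D/m}$.

*Proof:* Split $\mathcal P_d$ at random into two halves, each of size at least $m$. Let $W$ and $Q'$ be their empirical distributions, and let $\iota$ be a uniform index of the second half. We claim that $(X_\iota,Y_\iota,W)$ is distributed as $(X,Y)$ together with a reading of $Z$.

Fix an index $t$ and consider a modified experiment that takes $Z_t$ as an arbitrary input. It generates the other samples itself and runs the sender and the jammer. It omits the receiver, who influences neither of them. If the sender asks for $X_t$, she is given a fixed symbol. The experiment thus has no access to $(X_t,Y_t)$.

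An index whose sample has been read never enters a later pool. Hence the probability of $\{X_t=x,\,Y_t=y,\,\iota=t,\,W=w\}$ is the same in the real and the modified experiment. By the proof of Lemma 4, the modified experiment has $\mathbb P[\iota=t]=1/N_0$ for *every* input. Therefore

$$\Lambda_t(w\mid\text{input})=N_0\,\mathbb P[\iota=t,\,W=w\mid\text{input}]$$

is nonnegative, is linear in the input distribution or state, and sums to one over $w$. So it is a channel, or a measurement, on $Z$. The average of the $\Lambda_t$ is the claimed reading.

The law of $(X_\iota,Y_\iota)$ given $W$ is $\bar Q=\mathbb E[Q'\mid W]$, so (3) gives $\mathbb E\,\Gamma(\bar Q)\ge\kappa$. The variance bound for sampling without replacement and the Cauchy–Schwarz inequality give $\mathbb E\|W-Q_d\|_1\le\sqrt{D/m}$. Since $Q'-W=2(Q_d-W)$,

$$\mathbb E\|\bar Q-Q_d\|_1\le\mathbb E\|Q'-W\|_1+\mathbb E\|W-Q_d\|_1\le3\sqrt{D/m}.$$

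The Lipschitz bound on $\Gamma$ completes the proof. □

Call stage $d$ *armed* if the pair drawn in step 1 satisfies $\mathrm{cov}_{Q_d}(x,y)\ge\kappa/2$. Let $\mu_d$ be the $X$-marginal of $Q_d$.

**Lemma 6:** Condition on $\mathcal F_d$ and $(x,y)$, and suppose that stage $d$ is armed. Then at least one of the following holds:

(a) the expected number of data packets delivered in the stage is at least $N_{d+1}k\delta/8$;

(b) $\mathbb E\|\mu_{d+1}-\mu_d\|_2^2\ge\gamma^2/4$.

*Proof:* Fix one session and let all the others run as in Algorithm 1. For $i\in[\ell]$ and $0\le p\le L$, let $\mathsf E_{i,p}$ be the following experiment. The dummy positions of the session are exactly $(i,p+1),\dots,(i,L)$. The sender is silent during the session and computes $\hat C_i=\text{Predict}(i,C_1,\dots,C_{i-1})$. A test with $(i^*,p^*)=(i,p)$ is the experiment $\mathsf E_{i,p-1}$.

Let $\mathsf E$ be the experiment with no dummy positions and a silent sender. Put

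$$\pi=\mathbb P_{\mathsf E}[F(C)<1-\delta].$$

*Delivery.* Each control timeslot succeeds with conditional probability at least $(1-\rho)/m=4\delta/m$. So the control packet is lost with probability at most $e^{-4}<1/8$.

Suppose that the indices of the session were drawn from the pool with replacement. In $\mathsf E$, the variables $C_iM_{ip}\zeta_{ip}=\sigma_{ip}\zeta_{ip}\in[-1,1]$ would then be independent, with mean $2\,\mathrm{cov}_{Q_d}(x,y)\ge\kappa$. Hoeffding's inequality would give $\mathbb P[\tilde C\ne C]\le\ell e^{-L\kappa^2/2}\le1/16$. Drawing without replacement adds at most $G^2/(2N_d)\le1/16$. So in $\mathsf E$ the receiver holds $C$ with probability at least $3/4$.

A live session coincides with $\mathsf E$ until the sender transmits, and the jammed set of that timeslot is chosen before the transmission is seen. As the timeslot is uniform, a live session delivers in expectation at least

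$$k\,\mathbb E_{\mathsf E}\big[(1-F(C))\,\mathbf 1[\text{the receiver holds }C]\big]\ge k\delta\big(\pi-\tfrac14\big).\tag{5}$$

*Splitting.* Put $a_{i,p}=\mathbb E_{\mathsf E_{i,p}}[C_i\hat C_i]$. In $\mathsf E_{i,0}$ the signs $M_{i1},\dots,M_{iL}$ are uniform whatever $C_i$ is, and the sender uses $C_i$ nowhere else. Hence $a_{i,0}=0$.

In $\mathsf E_{i,L}$, the string $C$ and the jamming have the same joint law as in $\mathsf E$. They are independent of the randomness of Predict, because sensing is passive. Lemma 3 gives

$$\sum_ia_{i,L}\ge b(1-\pi)-4.$$

The experiments $\mathsf E_{i,p}$ and $\mathsf E_{i,p-1}$ differ only in the law of $\sigma_{ip}$. The first has density $1+\sigma_{ip}\xi_{ip}$ with respect to the second. Therefore

$$a_{i,p}-a_{i,p-1}=\mathbb E_{\mathsf E_{i,p-1}}[C_i\hat C_i\sigma_{ip}\xi_{ip}]=\mathbb E_{\mathsf E_{i,p-1}}[\hat C_iM_{ip}\xi_{ip}].$$

By step 6, the last integrand equals $g=\mathbf 1[X_{\text{winner}}=x]-\mathbf 1[X_{\text{loser}}=x]$. In a live session $g=0$. Averaging over the type of the session and over $(i^*,p^*)$, the differences telescope:

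$$\mathbb Eg=\frac1{2\ell L}\sum_ia_{i,L}\ge\frac{b(1-\pi)-4}{2\ell L}.\tag{6}$$

*Conclusion.* Let $\bar\pi$ be the average of $\pi$ over the sessions of the stage. If $\bar\pi\ge1/2$, then (5) gives (a), since each session is live with probability $1/2$.

Otherwise let $\mu^+$ and $\mu^-$ be the empirical $X$-distributions of the winners and the losers. By (6) and $b\ge16$, we have $\mathbb E[\mu^+(x)-\mu^-(x)]\ge\gamma$. As $\mu_{d+1}$ is $\mu^+$ or $\mu^-$ according to a fresh fair coin,

$$\mathbb E(\mu_{d+1}(x)-\mu_d(x))^2\ge\tfrac14\,\mathbb E(\mu^+(x)-\mu^-(x))^2\ge\gamma^2/4.$$

This is (b). □

**Theorem 3:** Let $I_\downarrow>0$. In the model of Section 2 and for all sufficiently large $m$, Algorithm 1 has throughput at least

$$\frac{k\delta}{8SG^R}=k\exp\!\big(-O((\ln m)^{2/3}\ln\ln m)\big),$$

and its control packets have $m^{1+o(1)}$ bits.

*Proof:* For large $m$, Lemma 5 gives $\mathbb E\,\Gamma(Q_d)\ge3\kappa/4$. Since $\Gamma\le1/4$, it follows that $\mathbb P[\Gamma(Q_d)\ge\kappa/2]\ge\kappa$. Each stage is thus armed with probability at least $\kappa/D$. The expected number of armed stages is at least $R\kappa/D\ge1+4/\gamma^2$.

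By Lemma 4, $(\mu_d)$ is a martingale of probability vectors, so

$$\sum_{d=0}^{R-1}\mathbb E\|\mu_{d+1}-\mu_d\|_2^2=\mathbb E\|\mu_R\|_2^2-\mathbb E\|\mu_0\|_2^2\le1.$$

Hence the expected number of armed stages satisfying Lemma 6(b) is at most $4/\gamma^2$. The expected number satisfying (a) is then at least one. So a round of $SN_0$ timeslots delivers at least $N_Rk\delta/8$ data packets in expectation, and $N_0/N_R=G^R$.

Finally, $L=O(\ln\ell)$, $R=O((\ell L/b)^2)=O(\ell^{2/3})$, $\ln G=O(\ln\ell)$ and $\ln S=O(b)$. Thus $\ln(SG^R)=O(\ell^{2/3}\ln\ell)$. A control packet has $O(N_0\log N_0)=m^{1+o(1)}$ bits. □

**Discussion.** The protocol depends on the source only through the alphabets and $\kappa$. If we set $\kappa=1/\ln\ell$, then (3) and the other inequalities above hold for large $m$, and $\ln(SG^R)=O(\ell^{2/3}\ln^6\ell)$. So a single protocol achieves $km^{-o(1)}$ for every source with $I_\downarrow>0$ on the given alphabets. As in [1], no statistics need to be known in advance.

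## 5 Spectrum Access with Wideband Sensing

Most of the loss in Theorem 3 comes from sensing one channel at a time. A sender that senses the whole spectrum comes much closer to the bound $O(k/\ln m)$ of Theorem 1.

**Theorem 4:** Let $I_\downarrow>0$, and suppose in addition that the sender observes $J_t$ exactly whenever she is silent. Then

$$\mathrm{Th}\ge k\exp\!\big(-O((\ln\ln m)^3)\big).$$

*Proof:* Take $b=\frac12\ln m$ and $S=\lceil\ell/\delta^2\rceil$, and define $\theta,\gamma,R,N_d$ from these as before. The sender now knows $F$ at the end of a test. She sets $\psi(u)=\theta+(1-\theta)\mathbf 1[F(u)\ge1-\delta]$. In place of Predict, she samples a string with the given prefix with probability proportional to $\psi$, and outputs its $i$-th coordinate.

Lemma 2 gives $\psi_0\le2\theta$, so Lemma 3 holds with the same proof. The rest of the analysis is unchanged. Now $\gamma=\Omega(1/L)$, so $R=O(\ln^2\ell)$ and $\ln(SG^R)=O(\ln^3\ell)$. □

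## 6 Consequences for Bound Information and Entanglement

Theorems 1 and 3 together give the zero–one law.

**Corollary 1:** In the model of Section 2, for every source,

$$\lim_{m\to\infty}\frac{\ln(k/\mathrm{Th})}{\ln m}=\begin{cases}1&\text{if }I_\downarrow=0,\\0&\text{if }I_\downarrow>0.\end{cases}$$

Consider the source with $X,Y\in\{0,1\}$ and $Z\in\{0,1,\bot\}$ whose slices $P(\cdot,\cdot,z)$ for $z=0,1,\bot$ are

$$\frac1{36}\begin{pmatrix}5&2\\2&0\end{pmatrix},\qquad\frac1{36}\begin{pmatrix}0&2\\2&5\end{pmatrix},\qquad\frac1{36}\begin{pmatrix}5&4\\4&5\end{pmatrix}.$$

By [7, Theorem 1], it has key rate zero and $I_\downarrow>0$. Theorems 2 and 3 therefore give the following separation.

**Corollary 2:** For this source, and for every classical source of bound information, the best blind protocol has throughput exactly $V_0=\Theta(k/m)$, while Algorithm 1 achieves $km^{-o(1)}$.

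For these sources the radio does not make key agreement possible either, since a jammer that only listens turns it into a public channel. Jamming resistance thus requires strictly less than key agreement.

Now let the parties share one copy per timeslot of a finite-dimensional quantum state $\varrho$, whose purification is held by the jammer. They obtain $X$ and $Y$ from fixed informationally complete measurements $\{\Pi_x\}$ and $\{\Pi'_y\}$.

**Corollary 3:** For this source, $\mathrm{Th}=km^{-o(1)}$ if $\varrho$ is entangled, and $\mathrm{Th}=V_0$ if $\varrho$ is separable.

*Proof:* It suffices to show that $I_\downarrow>0$ exactly when $\varrho$ is entangled. This is essentially known [6], [20], and we include the argument.

A separable state is a finite mixture of product states, and a measurement of the purification reveals the component. So $I_\downarrow=0$.

An entangled state has a witness $\sum c_{xy}\Pi_x\otimes\Pi'_y$ whose expectation is nonnegative on product states and equals $-\epsilon<0$ on $\varrho$. For any reading $W$, the law $P_{X|W}\otimes P_{Y|W}$ arises from a product state. Hence

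$$\mathbb E\|P_{XY|W}-P_{X|W}\otimes P_{Y|W}\|_1\ge\epsilon/\max|c_{xy}|.$$

Pinsker's inequality now bounds $I(X;Y\mid W)$ away from zero, uniformly in $W$. □

In particular, Corollary 3 applies to the entangled states of [8], [9], from which no secret key can be distilled.

## 7 Conclusion

We determined which sources can replace a secret key in frequency hopping, at the level of the throughput exponent. In our model they are exactly the sources of positive intrinsic information. For classical sources that yield no key, learning from the jammer is necessary to obtain this gain, and it is sufficient.

The results are asymptotic, and the constants are far too large for present systems. The protocol also relies on long control packets and on passive sensing of the jamming. Two questions remain open. We do not know whether acknowledgements alone, as used in [1], can exploit bound information. We also do not know whether bound information attains the upper bound $O(k/\log m)$.

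## References

[1] Q. Wang, K. Ren, P. Ning, and S. Hu, "Jamming-resistant multi-radio multi-channel opportunistic spectrum access in cognitive radio networks," *IEEE Trans. Veh. Technol.*, vol. 65, 2016.

[2] M. Strasser, C. Pöpper, S. Capkun, and M. Cagalj, "Jamming-resistant key establishment using uncoordinated frequency hopping," in *Proc. of IEEE Security and Privacy*, 2008.

[3] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[5] U. Maurer and S. Wolf, "Unconditionally secure key agreement and the intrinsic conditional information," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[6] N. Gisin and S. Wolf, "Linking classical and quantum key agreement: Is there 'bound information'?" in *Proc. of CRYPTO*, 2000.

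[7] J. Pauwels, N. Gisin, and R. Renner, "Bipartite bound information exists," arXiv:2607.25838, 2026.

[8] OpenAI, "Entanglement with zero distillable secret key in local dimension ten," preprint, github.com/openai/math, 2026.

[9] I. Faisal, "Bound entanglement with negative partial transpose exists in every local dimension at least three," arXiv:2611.34921, 2026.

[10] R. Ahlswede and N. Cai, "Correlated sources help transmission over an arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[11] O. Gossner and T. Tomala, "Secret correlation in repeated games with imperfect monitoring," *Math. Oper. Res.*, vol. 32, 2007.

[12] M. Valizadeh and A. Gohari, "Playing games with bounded entropy," arXiv:1702.05719, 2017.

[13] O. Gossner and J. Hörner, "When is the lowest equilibrium payoff in a repeated game equal to the minmax payoff?" *J. Econ. Theory*, vol. 145, 2010.

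[14] I. Haitner, K. Nissim, E. Omri, R. Shaltiel, and J. Silbak, "Computational two-party correlation: A dichotomy for key-agreement protocols," *SIAM J. Comput.*, 2020.

[15] M. Tahmasbi, M. R. Bloch, and A. Yener, "Learning an adversary's actions for secret communication," arXiv:1807.08670, 2018.

[16] L. Masanes, "All bipartite entangled states are useful for information processing," *Phys. Rev. Lett.*, vol. 96, 150501, 2006.

[17] A. C. Yao, "Theory and applications of trapdoor functions," in *Proc. of FOCS*, 1982.

[18] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[19] A. Gohari, O. Günlü, and G. Kramer, "Coding for positive rate in the source model key agreement problem," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[20] A. Acín and N. Gisin, "Quantum correlations and secret bits," *Phys. Rev. Lett.*, vol. 94, 020501, 2005.
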